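\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\algrenewcommand\algorithmicrequire{\textbf{Precondition:}}
\algrenewcommand\algorithmicensure{\textbf{Postcondition:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fb}{\overline{\mathbb{F}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\brk}{\underline{\mathrm{rk}}}
\newcommand{\Can}{C^{\mathrm{an}}}
\newcommand{\cpd}[1]{[\![#1]\!]}
\newcommand{\wt}{\widetilde}
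\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}

\title{A stopping rule for border rank search over finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a $D$-dimensional tensor over a perfect field $\F$. We prove that if $T$ has border rank $\le R$ over $\F$, then $x^{H-1}T$ has rank $\le R$ over $\F[x]/(x^H)$ already for $H=2^{2^{O(DR^2)}}$. No field extension is taken, and the bound does not depend on $\F$. Over a finite field, border rank $\le R$ can therefore be decided in $O^*\big(|\F|^{2^{2^{O(DR^2)}}}\big)$ time. The bound comes from a general theorem on Laurent series solutions of polynomial systems with coefficients in $\F$. For finite $\F$, the same theorem puts the existential theory of the valued field $\F((x))$, without a constant for $x$, in nondeterministic doubly exponential time.
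\end{abstract}

\section{Introduction}

A \textit{rank-$R$ canonical polyadic decomposition (CPD)} over a commutative ring writes a tensor of shape $n_0\times\dots\times n_{D-1}$ as
\[\cpd{A_0,\dots,A_{D-1}}:=\sum_{0\le r<R}\bigotimes_d (A_d)_{:,r},\]
where the factor matrix $A_d$ has shape $n_d\times R$. For a tensor $T$ over a field $\F$, let $\brk_H(T)$ be the least rank of a CPD of $x^{H-1}T$ over $\F[x]/(x^H)$. The number $H$ is the \textit{exponent threshold}. Multiplying one factor matrix by $x$ shows that $\brk_{H+1}(T)\le\brk_H(T)$. The eventual value $\brk(T):=\min_H\brk_H(T)$ is the \textit{border rank} of $T$ over $\F$. For the exponent of matrix multiplication, a decomposition with any threshold is as good as an exact one \citep{bini}.

\citet{yang} gives an exact algorithm that decides $\brk_H(T)\le R$ over a finite field in time
\[O^*\big(|\F|^{H\sum_{1\le r\le R}\sum_d\min(r,n_d)}\big),\]
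where $O^*$ hides polynomial factors; see also \citet{yang2}. The purpose of exact search is that a failed search proves a lower bound. But the threshold has to be fixed in advance, and a failure at one threshold says nothing about the next. To prove $\brk(T)>R$ in this way, one must know when to stop raising $H$.

Over an algebraically closed field this is known. \citet{ll} bound the threshold for 3-dimensional tensors by $2^{O(R(n_0+n_1+n_2))}$, and \citet{gko} obtain polynomial bounds for special classes of complex tensors. The general bound comes from a curve of low degree through $T$. Over other fields, the branch of that curve at $T$ need not be defined over $\F$. Nor can we extend the field, since that changes the answer. For example, let $T$ have the slices $I_2$ and $M$, where $M$ is a $2\times2$ matrix with irreducible separable characteristic polynomial. Then $T$ has rank 2 over $\Fb$. Over $\F$ its border rank exceeds 2, since a border CPD of rank 2 would split that polynomial.

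For finite fields, the closest result comes from model theory. \citet{af} prove that the existential theory of the valued field $\F((x))$ is decidable, using the theory of tame fields \citep{tame}. This implies that border rank over a finite field is computable. Their procedure rests on a completeness theorem and comes with no running time. To our knowledge, no explicit bound on $H$, and no elementary time bound for either problem, was known over any finite field.

We prove such bounds. All constants in $O(\cdot)$ are absolute.

\begin{theorem}\label{main}
Let $\F$ be a perfect field, $T\in\F^{n_0\times\dots\times n_{D-1}}$ with $D\ge2$, and $R\ge1$. Put $N:=R\sum_d\min(R,n_d)\le DR^2$. There is an $H=2^{2^{O(N)}}$, depending only on $N$, such that
\[\brk(T)\le R\iff\brk_H(T)\le R.\]
If $\F$ is finite, this condition can be decided in $O^*\big(|\F|^{2^{2^{O(N)}}}\big)$ time.
\end{theorem}

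Theorem \ref{main} follows from a statement about arbitrary polynomials. For $a\in\F((x))^N$, let $\pol(a):=\max(0,-\ord_x a_1,\dots,-\ord_x a_N)$ be its pole order.

\begin{theorem}\label{general}
For $N\ge1$ and $\delta\ge2$ there is an integer $B=\delta^{2^{O(N)}}$ with the following property. Let $\F$ be a perfect field, and let $f_i,g_j\in\F[y_1,\dots,y_N]$ be finitely many polynomials of degree $\le\delta$. Suppose that some $a\in\F((x))^N$ satisfies
\[\forall i:\ \ord_x f_i(a)>B\cdot\pol(a),\qquad \forall j:\ \ord_x g_j(a)>0.\]
Then some $a'\in\F((x))^N$ satisfies
\[\pol(a')\le B,\qquad\forall i:\ f_i(a')=0,\qquad\forall j:\ \ord_x g_j(a')>0.\]
\end{theorem}

Theorem \ref{general} also makes the theorem of Anscombe and Fehm quantitative for finite residue fields.

\begin{theorem}\label{theory}
Fix a finite field $\F$. Consider existential sentences in the language of rings, with a predicate for $\F[[x]]$ and constants from $\F$. Truth in $\F((x))$ of such a sentence of length $n$ is in $\mathrm{NTIME}\big(2^{2^{O(n)}}\big)$.
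\end{theorem}

As in \citet{af}, the sentences may not mention $x$. Allowing $x$ gives a different problem, which has been solved assuming forms of resolution of singularities \citep{ds,adf}. Our results use no such assumption.

The proof of Theorem \ref{general} has two steps. A solution $a$ defines a valuation on $\F(y_1,\dots,y_N)$ with residue field $\F$. In Section \ref{move} we deform this valuation, keeping its residue field, until $N$ polynomials of bounded degree have $\Q$-linearly independent values. The main difficulty is wild ramification, which can hide the points where a deformation would enlarge the residue field. In Section \ref{series}, a count of lattice points turns the deformed valuation into a Laurent series solution with bounded poles. Section \ref{border} derives Theorems \ref{main} and \ref{theory}.

Both steps have qualitative predecessors: the density of Abhyankar places \citep{places}, and their local uniformization \citep{kk,teissier}. Our contribution is to carry them out with degree bounds.

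\subsection{Notation}
\begin{itemize}
\item $\F$ is a perfect field of characteristic $p\ge0$, with algebraic closure $\Fb$.
\item $\F[y]:=\F[y_1,\dots,y_N]$, and $K$ is its fraction field. The polynomials of degree $\le m$ form $\F[y]_{\le m}$.
\item A \textit{rational valuation} is a valuation $\nu:K^*\to\R$ that is trivial on $\F$ and has residue field $\F$. Thus if $\nu(g)=\nu(g')$, then $\nu(g-\lambda g')>\nu(g)$ for some $\lambda\in\F$. The completion of $K$ is $\widehat K$.
\item The Hasse derivative $P^{[j]}(z)$ is the coefficient of $t^j$ in $P(z+t)$.
\item \textit{Perron's theorem} \citep[see][]{ploski} says that nonconstant $h_0,\dots,h_N\in\F[y]$ satisfy a nonzero polynomial relation over $\F$ of weighted degree $\le\prod_i\deg h_i$, where $h_i$ has weight $\deg h_i$. Two terms of a relation must have equal value. Hence the values of a rational valuation span a $\Q$-space of dimension $\le N$.
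\end{itemize}

\section{Moving along a curve}\label{move}

The goal of this section is the following lemma.

\begin{lemma}\label{independent}
Let $\nu$ be a rational valuation, let $\cF\subseteq\F[y]_{\le\delta}\setminus\{0\}$ be finite with $\delta\ge2$, and let $\varepsilon>0$. There are a rational valuation $\nu'$ and polynomials $\beta_1,\dots,\beta_N$ of degree $\le\delta^{2^{O(N)}}$ such that $|\nu'(f)-\nu(f)|<\varepsilon$ for all $f\in\cF$, and $\nu'(\beta_1),\dots,\nu'(\beta_N)$ are linearly independent over $\Q$.
\end{lemma}

We gain one independent value at a time, by holding $N-1$ polynomials fixed and moving along the curve that they define.

\subsection{Setup and Definitions}\label{setup}

Fix a rational valuation $\nu$, polynomials $\beta_1,\dots,\beta_{N-1}\in\F[y]$, and a coordinate $z\in\{y_1,\dots,y_N\}$. Assume that the Jacobian determinant $J$ of $\Phi:=(\beta_1,\dots,\beta_{N-1},z)$ is nonzero. Let $E\ge\max(N+1,\prod_i\deg\beta_i)$.

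Let $\Omega$ be the completion of an algebraic closure of $\widehat K$, with absolute value $|\cdot|=\exp(-\nu)$. Its residue field is $\Fb$, and $-\log|\Omega^*|=\Q\,\nu(K^*)$ is countable. Let $a\in\Omega^N$ be the image of $(y_1,\dots,y_N)$, so that $|g(a)|=\exp(-\nu(g))$ for $g\in\F[y]$.

The fiber $\{b\in\Omega^N:\beta(b)=\beta(a)\}$ is a smooth curve wherever $J\ne0$, and in particular at $a$. Let $C_0$ be its irreducible component through $a$. By B\'ezout's inequality it has degree $n\le E$. Let $C$ be its smooth projective model. A polynomial of degree $\le m$ has at most $mn$ poles on $C$, counted with multiplicity. A nonzero $g\in\F[y]$ does not vanish at $a$, so restriction to $C$ embeds $K$ in $\Omega(C)$.

The Berkovich curve $\Can$ consists of $C(\Omega)$ together with the absolute values $g\mapsto|g(\xi)|$ on $\Omega(C)$ that extend the one on $\Omega$. We use the following standard facts; see \citet[Sections 2, 3 and 5]{bpr}, especially Propositions 2.2 and 2.5 and Theorem 5.15.

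\begin{itemize}
\item[(F1)] If $\xi$ takes a nonzero value outside $|\Omega^*|$, its residue field is $\Fb$. If its residue field is larger than $\Fb$, then $\xi$ has \textit{type 2}, and the residue field is the function field of a smooth projective curve $C_\xi$ over $\Fb$. In that case, for $g\in\Omega(C)^*$, let $\wt g$ be the residue of $g/c$, where $c\in\Omega$ has $|c|=|g(\xi)|$. It is defined up to a constant factor.

\item[(F2)] For finitely many $g\in\Omega(C)^*$, there is a finite graph in $\Can$ such that each $\log|g|$ is affine on its edges and locally constant off it. The zeros and poles are leaves at infinite distance, and the other vertices have type 2. The directions at a type 2 point $\xi$ correspond to the points $\eta\in C_\xi$. The slope of $-\log|g|$ in direction $\eta$ is $\ord_\eta\wt g$.

\item[(F3)] For all but finitely many $\eta$, the component of $\Can\setminus\{\xi\}$ in direction $\eta$ is an open disc. Then $\ord_\eta\wt g$ is the number of zeros minus the number of poles of $g$ in this disc. If there are none of either, $|g|=|g(\xi)|$ throughout the disc.

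\item[(F4)] Given any $\eta\in C_\xi$, choose $u\in\Omega(C)$ with $|u(\xi)|=1$ and $\ord_\eta\wt u=1$. For $\rho_0$ close to 1, the function $u$ identifies an annulus attached to $\xi$ in direction $\eta$ with $\{\rho_0<|u|<1\}$. After increasing $\rho_0$, a given $g\in\Omega(C)^*$ is a Laurent series $\sum_i c_iu^i$ there. The term with $i=\ord_\eta\wt g$ strictly dominates, and $|g|=|g(\xi)|\,|u|^i$ throughout the annulus.
\end{itemize}

In (F4) it follows that $|g(\xi)|=\max_i|c_i|$. Reducing the coefficients thus embeds the residue field of $\xi$ in $\Fb((u))$, preserving $u$ and $\ord_\eta$. So if $|g(\xi)|=1$, the reduced series is the expansion at $\eta$ of the residue of $g$.

Let $\xi$ have type 2. Its restriction to $\Omega(z)$ is the supremum norm of a closed disc. In other words, there are $c,\pi\in\Omega$ such that $(z-c)/\pi$ has absolute value 1 and nonconstant residue at $\xi$. Call this residue $z_\xi$, and call $r(\xi):=|\pi|$ the \textit{radius} of $\xi$. Other choices of $c,\pi$ keep the radius and change $z_\xi$ by an affine map. Write
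\[z_\xi=\theta^q,\qquad d\theta\ne0,\]
where $q$ is a power of $p$ (and $q=1$ if $p=0$). We say that
\begin{itemize}
\item $\xi$ is \textit{split} if $z_\xi:C_\xi\to\mathbb{P}^1$ is not injective, that is, $\deg\theta\ge2$;
\item $\xi$ is a \textit{fork} if $z_\xi$ has at least two distinct poles.
\end{itemize}

We will walk away from $a$ so that $|z-z(a)|$ increases. Until we reach a fork, there is only one way to do so, and this forces the residue field to stay $\F$ at the points we use. At a fork, the ways forward might be conjugate over $\F$. So we must show that forks can be detected by polynomials of degree $E^{O(1)}$.

\subsection{Radii of split points}

Let $\F[\beta,z]$ be the polynomial ring generated by $\beta_1,\dots,\beta_{N-1},z$. Degrees in this ring are weighted by the degrees of the generators.

\begin{lemma}\label{radii}
There is a finite set $\cM$ of triples $(P,Q,e)$, with $P,Q\in\F[\beta,z]\setminus\{0\}$ of degree $E^{O(1)}$ and an integer $1\le e\le E^{O(1)}$, such that every split point $\xi$ satisfies
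\[r(\xi)^e=|(P/Q)(\xi)|\]
for some triple in $\cM$.
\end{lemma}

The proof compares $z-z(b)$ with a function that has most of its zeros at $b$, like the osculating functions of \citet{sv}.

\begin{proof}
\textit{Taylor expansions.} We solve $\Phi(y+J\psi)=\Phi(y)+J^2(0,\dots,0,t)$ for a vector $\psi$ of power series in $t$ without constant term. Write
\[\Phi(y+J\psi)=\Phi(y)+J\,\Phi'(y)\psi+J^2\Theta(y,\psi),\]
where $\Theta$ is polynomial and its terms have degree $\ge2$ in $\psi$. It suffices to solve
\[\psi=\mathrm{adj}(\Phi'(y))\big((0,\dots,0,t)-\Theta(y,\psi)\big).\]
The right side has degree at most some $c_0=E^{O(1)}$ in $y$. By induction on $j$, the coefficient of $t^j$ in $\psi$ has entries in $\F[y]$ of degree $\le(2j-1)c_0$.

Substituting any $b\in C_0$ with $J(b)\ne0$ for $y$ gives a local parametrization of $C$ at $b$. Hence the $j$-th Taylor coefficient at $b$ of any $g\in\F[y]$ is a polynomial in $b$ over $\F$, of degree $\le\deg g+jE^{O(1)}$.

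\textit{A function of high contact.} A general linear map to the plane sends $C_0$ birationally onto a curve of degree $n$. So we can choose $l:=\binom{n+2}{2}-1$ monomials $w_1,\dots,w_l$ of degree $\le n$ that are linearly independent on $C$. Asking that the first $l-1$ Taylor coefficients of a combination vanish imposes $l-1$ linear equations over $\F[y]$. Cramer's rule gives a nonzero solution $(\phi_1,\dots,\phi_l)\in\F[y]^l$ of degree $E^{O(1)}$. Put
\[f_b:=\sum_i\phi_i(b)w_i,\qquad s_b:=z-z(b).\]
If $J(b)\ne0$ and some $\phi_i(b)\ne0$, then $f_b$ is nonzero, has at most $n^2$ zeros, and vanishes at $b$ to order at least $l-1>n^2/2$.

\textit{A relation.} Let $M:=n(n+1)$. Any combination of the $(M+1)^2$ functions $s_b^if_b^j$ with $0\le i,j\le M$ has at most $M^2$ poles. It is therefore zero once its first $M^2+1$ Taylor coefficients vanish. By Cramer's rule again, there are $G_{ij}\in\F[y]$ of degree $E^{O(1)}$, not all zero, with
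\begin{equation}\label{relation}
\sum_{i,j}G_{ij}(b)\,s_b^if_b^j=0\quad\text{on }C,\qquad\text{for all }b\in C_0\text{ with }J(b)\ne0.
\end{equation}

\textit{Reading off the radius.} Let $\xi$ be split. All but finitely many directions at $\xi$ are discs that contain no point at infinity of $C_0$, and no zero of $J$ or of a nonzero $\phi_i$ or $G_{ij}$. Choose two such directions $\eta\ne\eta'$ in one general fiber of $z_\xi$, and a point $b$ in the disc of $\eta$. Then $|s_b(\xi)|=r(\xi)$, and $\wt s_b=z_\xi-z_\xi(\eta)$. By (F3),
\[\ord_\eta\wt s_b=\ord_{\eta'}\wt s_b=q,\qquad \ord_\eta\wt f_b>n^2/2>\ord_{\eta'}\wt f_b.\]
So $\wt s_b^{\,i}\wt f_b^{\,j}$ is nonconstant for all integers $(i,j)\ne(0,0)$.

The terms of \eqref{relation} of largest absolute value at $\xi$ give a nonzero relation between $\wt s_b$ and $\wt f_b$ over $\Fb$. If their exponents $(i,j)$ were collinear, some nontrivial Laurent monomial in $\wt s_b,\wt f_b$ would be algebraic over $\Fb$, hence constant. So $|G_{ij}(b)|\,r(\xi)^i|f_b(\xi)|^j$ takes the same nonzero value at three non-collinear exponents. Also $|G_{ij}(b)|=|G_{ij}(\xi)|$ by (F3). Eliminating $|f_b(\xi)|$ expresses a positive power of $r(\xi)$ as a product of integer powers of three of the $|G_{ij}(\xi)|$. All exponents are $O(M^2)$.

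Finally, for each nonconstant $g=G_{ij}$, Perron's theorem gives a nonzero relation $\sum_kP_kg^k=0$ of degree $E^{O(1)}$ with $P_k\in\F[\beta,z]$. Two nonzero terms have equal absolute value at $\xi$, so $|g(\xi)|^{k-k'}=|(P_{k'}/P_k)(\xi)|$ for some $k>k'$. Substituting this for each of the three factors gives the required triple. Only finitely many triples can arise.
\end{proof}

\subsection{Forks}

Ramification of $\theta$ produces split points close to $\xi$. The next lemma is a local form of the connection between ramification radii and skeleta studied by \citet{ctt}, \citet{temkin} and \citet{bp}. We prove what we need directly.

\begin{lemma}\label{local}
Let $\xi$ have type 2, let $\theta$ be ramified at $\eta\in C_\xi$, and put $k:=\ord_\eta(d\theta)+1$. For all $\rho\in|\Omega^*|$ slightly less than 1, the annulus of (F4) contains a split point $\xi_\rho$ with $|u(\xi_\rho)|=\rho$, such that
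\[r(\xi_\rho)\le r(\xi)\rho^{qk}\qquad\text{and}\qquad\lim_{\rho\to1}r(\xi_\rho)=r(\xi).\]
\end{lemma}

\begin{proof}
Expand $Z:=(z-c)/\pi=\sum_ic_iu^i$. We change $c$ so that the constant coefficient is zero, which only adds a constant to $\theta$. The series reduces to $\theta^q$. Its dominant term has index $i_0=\pm qm$, where $m\ge2$ is the ramification index of $\theta$ at $\eta$.

Suppose first that $m\ne0$ in $\F$. Then $i_0=qk$. Let $\xi_\rho$ be the supremum norm of the circle $|u|=\rho$. There $\wt Z$ is a constant times $\wt u^{\,i_0}$, which is not injective. The radius is $r(\xi)\rho^{qk}$, as required.

Now suppose that $p>0$ divides $m$, so that $qk>i_0$. Fix $u_0\in\Omega$ with $|u_0|=\rho$. On the disc $|t|<1$,
\[Z(u_0(1+t))-Z(u_0)=\sum_{j\ge1}b_jt^j,\qquad b_j=\sum_i\binom ijc_iu_0^i.\]
As a function of $u_0$, the coefficient $b_j$ is $u^j$ times the $j$-th Hasse derivative of $Z$ with respect to $u$. This lies in $\Omega(C)$, since $u$ is a separating variable, so (F4) applies to it. For $\rho$ close to 1 we get three estimates.
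\begin{itemize}
\item For $1\le j<q$, $|b_j|$ stays below a constant less than 1. Indeed $\binom ij=0$ in $\F$ when $q\mid i$, and $|c_i|<1$ when $q\nmid i$.
\item $|b_q|=\rho^{qk}$. Indeed $\binom{qi}{q}=i$ in $\F$, so the series for $b_q$ reduces to $(u\,d\theta/du)^q$.
\item $|b_j|\le\rho^{i_0}$ for all $j$. Equality holds when $j$ is the largest power of $p$ dividing $i_0$, and this power exceeds $q$.
\end{itemize}
By the last two, $\ell:=\min_{j>q}|b_q/b_j|^{1/(j-q)}$ exists and satisfies $\rho^{qk-i_0}\le\ell<1$. Let $\xi_\rho$ be the supremum norm of the disc $|t|\le\ell$. Since $|b_q|\ell^q\to1$ as $\rho\to1$, the terms with $j<q$ are not dominant at $\xi_\rho$. The dominant terms are $b_qt^q$ and at least one higher term.

The reduction is therefore a polynomial with zero constant term and at least two terms. It has two distinct roots, so $\xi_\rho$ is split. Its radius is $r(\xi)\rho^{qk}\ell^q$.
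\end{proof}

\begin{lemma}\label{fork}
There is an $E_1=E^{O(1)}$ with the following property. For every fork $\xi$, there are nonzero $g,g'\in\F[y]_{\le E_1}$ such that $|g(\xi)|=|g'(\xi)|$ and $\wt g/\wt g'$ is nonconstant.
\end{lemma}

\begin{proof}
Suppose not. Then, for all nonzero polynomials of degree $\le E_1$,
\begin{equation}\label{rigid}
|g(\xi)|=|g'(\xi)|\ \Longrightarrow\ \dv\wt g=\dv\wt g'.
\end{equation}
We only apply \eqref{rigid} to products of $E^{O(1)}$ polynomials from $\cM$ and their Hasse derivatives in $z$. This determines $E_1$.

A fork is split, so the set $\cM_\xi$ of triples in $\cM$ with $r(\xi)^e=|(P/Q)(\xi)|$ is nonempty. By \eqref{rigid}, the divisor
\[\mu:=\tfrac1e\dv(\wt P/\wt Q)\]
on $C_\xi$ is the same for all of these triples.

\textit{Step 1: either $\mu=0$, or $\mu=\dv(z_\xi-\alpha)$ for some $\alpha\in\Fb$.} Fix a triple in $\cM_\xi$. The $\beta_i$ are constant on $C$, so $\wt P$ and $\wt Q$ are polynomials in $z_\xi$. If both are constant, $\mu=0$. Otherwise, choose $S\in\{P,Q\}$ such that $\wt S$ has degree $l\ge1$, and let $\alpha$ be a root of $\wt S$ of multiplicity $j$.

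For $i\in\{j,l\}$, the Hasse derivative $(\wt S)^{[i]}$ is nonzero. It is the reduction of $\pi^iS^{[i]}$, scaled by the same constant as $S$. Hence $|(S/S^{[i]})(\xi)|=r(\xi)^i$. Comparing $(S/S^{[i]})^e$ with $(P/Q)^i$ in \eqref{rigid} gives
\[\dv\big(\wt S/(\wt S)^{[i]}\big)=i\mu\qquad(i\in\{j,l\}).\]
Neither derivative vanishes at $\alpha$. So the two left sides have the same nonzero coefficient at a point above $\alpha$, which forces $j=l$. Thus $\wt S$ is a constant times $(z_\xi-\alpha)^l$, and $\mu=\dv(z_\xi-\alpha)$. We change $c$ so that $\alpha=0$; then $\mu=q\dv\theta$.

\textit{Step 2: if $\theta$ is ramified at $\eta$, then the coefficient $\mu_\eta$ satisfies}
\begin{equation}\label{slope}
\ord_\eta(d\theta)+1\le\mu_\eta/q.
\end{equation}
Apply Lemma \ref{radii} to the points $\xi_\rho$ of Lemma \ref{local}. By (F4), for each $\rho$ close to 1 some triple in $\cM$ satisfies
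\[r(\xi_\rho)^e=|(P/Q)(\xi)|\cdot\rho^{\ord_\eta(\wt P/\wt Q)}.\]
Since $\cM$ is finite and $r(\xi_\rho)\to r(\xi)$, this triple lies in $\cM_\xi$ once $\rho$ is close enough to 1. Then $r(\xi_\rho)=r(\xi)\rho^{\mu_\eta}$, and Lemma \ref{local} gives \eqref{slope}.

\textit{Step 3: counting poles.} Suppose $\mu=0$. At a ramified point, \eqref{slope} gives $\ord_\eta d\theta\le-1$. The order is in fact $\le-2$, since the derivative of a Laurent series has no $u^{-1}$ term. At an unramified point, $d\theta$ has order $-2$ if $\theta$ has a pole, and order 0 otherwise. As $\theta$ has at least two poles, $d\theta$ has degree $\le-4$.

Suppose $\mu=q\dv\theta$. At a ramified point, \eqref{slope} gives $\ord_\eta(d\theta/\theta)\le-1$. At an unramified point, $d\theta/\theta$ has order $-1$ if $\theta$ has a zero or a pole, and order 0 otherwise. As $\theta$ has a zero and at least two poles, $d\theta/\theta$ has degree $\le-3$.

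Both cases are impossible, because a nonzero differential on $C_\xi$ has degree $2\,\mathrm{genus}(C_\xi)-2\ge-2$.
\end{proof}

\subsection{The walk}

\begin{lemma}\label{step}
In the setting of Section \ref{setup}, let $\cF\subseteq\F[y]_{\le E}\setminus\{0\}$ be finite and let $\varepsilon>0$. There are a rational valuation $\nu'$ and a nonzero $g\in\F[y]$ of degree $E^{O(1)}$ such that
\[\forall i:\ \nu'(\beta_i)=\nu(\beta_i),\qquad\forall f\in\cF:\ |\nu'(f)-\nu(f)|<\varepsilon,\qquad\nu'(g)\notin\Q\,\nu(K^*).\]
\end{lemma}

\begin{proof}
Take the graph of (F2) for $s:=z-z(a)$, and start at the leaf $a$. Walk along edges on which $|s|$ increases, for as long as there is exactly one choice. At each type 2 vertex that we reach, $\wt s$ has a zero in the direction we came from. So $\wt s$ is nonconstant and can serve as $z_\xi$, and the choices correspond to its poles. Since the graph is finite, the resulting path ends at a pole of $z$ or at a fork.

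Let $\cG$ be the automorphism group of the algebraic closure of $\widehat K$ over $\widehat K$. It acts on $\Omega$ by isometries. It fixes $a$ and preserves $C_0$, so it acts on $\Omega(C)$ through coefficients, and hence on $\Can$. It fixes $s$ and all functions from $\F[y]$. Every path from $a$ along which $|s|$ increases must follow ours, so $\cG$ fixes our path pointwise. Also $\F$ is algebraically closed in $\widehat K$, because it is the residue field. Hence $\cG$ induces the full Galois group of $\Fb/\F$.

We may assume $E_1\ge E$. We claim that some $g_0\in\F[y]_{\le E_1}$ has nonconstant absolute value on the path. Suppose not. Then $|z|$ is constant, so the path ends at a fork $\xi$. Take $g,g'$ from Lemma \ref{fork}. By constancy, $|g(a)|=|g'(a)|$. Since $\nu$ is rational, some $\lambda\in\F$ has $|g-\lambda g'|<|g'|$ at $a$. By constancy again, this inequality holds at $\xi$. Then $\wt g/\wt g'$ is constant, a contradiction.

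For $f\in\cF\cup\{g_0\}$, the function $\log|f|$ is continuous and piecewise affine on the path, and constant near $a$. Go to the first point at which one of them, say $\log|g|$, starts to change. As $|\Omega^*|$ is countable, there is a point $\xi'$ slightly further on where $|g(\xi')|\notin|\Omega^*|$ and each $\log|f|$ has changed by less than $\varepsilon$. Define $\nu'(h):=-\log|h(\xi')|$ for $h\in K^*$. The $\beta_i$ are constant on $C$, so their values are unchanged.

It remains to show that $\nu'$ is rational. If $\nu'(h)=0$, then by (F1) there is a unique $\lambda\in\Fb$ with $|(h-\lambda)(\xi')|<1$. The group $\cG$ fixes $h$ and $\xi'$, so it fixes $\lambda$. Since $\F$ is perfect, $\lambda\in\F$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{independent}]
Suppose that for some $0\le i<N$ we have polynomials $\beta_1,\dots,\beta_i$ whose current values are independent over $\Q$ and whose differentials are independent over $K$. Add $N-i$ coordinates to obtain a tuple with nonzero Jacobian, and call the last one $z$. Apply Lemma \ref{step} with tolerance $\varepsilon/N$ and
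\[E=E^{(i)}:=\delta^N\prod_{j\le i}\deg\beta_j.\]
The new value of $g$ is independent of the values of $\beta_1,\dots,\beta_i$, and $dz$ is independent of their differentials. If neither $g$ nor $z$ has both of these properties, then $gz$ has both. Let $\beta_{i+1}$ be one of the three that does.

Then $E^{(i+1)}\le(E^{(i)})^{O(1)}$, so all degrees are at most $E^{(N)}\le\delta^{2^{O(N)}}$.
\end{proof}

\section{From valuations to Laurent series}\label{series}

Let $\nu$ be a rational valuation. Suppose that $\beta_1,\dots,\beta_N\in\F[y]_{\le\Delta}$ have $\Q$-linearly independent values $\lambda_1,\dots,\lambda_N$, where $\Delta\ge N+1$ is an integer. Define the following:
\begin{itemize}
\item $m:=10N^2\Delta$, and $\cA:=\nu(\F[y]_{\le m}\setminus\{0\})$.
\item For $\alpha\in\cA$, a polynomial $h_\alpha\in\F[y]_{\le m}$ of value $\alpha$. Since $\nu$ is rational, these form a basis of $\F[y]_{\le m}$, so $|\cA|=\binom{m+N}N$.
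\item The group $\Lambda\subseteq\R$ generated by $\cA$. It is free of rank $N$. We also view it as a lattice of covolume 1 in the $N$-dimensional space $\Lambda\otimes_\Z\R$. Let $\cP$ be the convex hull of $\cA$ in that space.
\item For $v\in\Z^\cA$, the monomial $h^v:=\prod_\alpha h_\alpha^{v_\alpha}$. Its \textit{length}, and that of $v$, is $\sum_\alpha|v_\alpha|$.
\end{itemize}

\subsection{Counting monomials}

The map $v\mapsto\nu(h^v)$ sends $\Z^\cA$ onto $\Lambda$. Its kernel has rank $s:=|\cA|-N$, and we first find a short basis for it. Let $\alpha\in\cA\setminus\{0,\lambda_1,\dots,\lambda_N\}$. Two terms of equal value in a Perron relation for $h_\alpha,\beta_1,\dots,\beta_N$ give a kernel vector of length $\le2m\Delta^N$. It is supported on $\alpha,\lambda_1,\dots,\lambda_N$ and is nonzero at $\alpha$. Together with the unit vector at $0\in\cA$, these are $s$ independent kernel vectors.

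A triangular basis of the kernel with respect to these vectors can be chosen with coefficients in $[0,1]$. So the kernel has a basis $\rho_1,\dots,\rho_s$ of total length at most
\[L:=2s^2m\Delta^N=\Delta^{O(N)}.\]

The next lemma is a quantitative use of the relation between sumsets and volume \citep{khov,kakh}.

\begin{lemma}\label{count}
We have $N!\vol\cP\le2m^N$. Moreover, there are an integer $k=\Delta^{O(N)}$ and a space $\cV\subseteq\F[y]$, spanned by monomials $h^v$ of length $\le k$ with pairwise distinct values, such that every $f\in\F[y]_{\le Lm}$ satisfies $Vf=U$ for some $U,V\in\cV$ with $V\ne0$.
\end{lemma}

\begin{proof}
The polytope $\cP$ contains $0$ and each $10N^2\lambda_i$. So $\frac1{10N}\cP$ contains the parallelepiped $\sum_i[0,1]\lambda_i$, and hence a fundamental domain $\Pi$ of $\Lambda$. The translates $\alpha+\Pi$ for $\alpha\in\cA$ are disjoint subsets of $(1+\frac1{10N})\cP$. Therefore
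\begin{equation}\label{volume}
\vol\cP\ge e^{-1/10}|\cA|\ge e^{-1/10}m^N/N!.
\end{equation}

Put $j_1:=1+L+L|\cA|$, $j:=10N(j_1+L+1)$ and $k:=j+j_1$. By averaging, some translate of $j\cP$ by a vector in $\Pi$ contains at least $j^N\vol\cP$ points of $\Lambda$. These points lie in $(j+1)\cP$.

Each such point $\gamma$ is the image of a nonnegative vector in $\R^\cA$ with coordinate sum $j+1$. It is also the image of an integer vector. The two differ by a real combination of the $\rho_i$. Rounding its coefficients gives an integer preimage of $\gamma$ within $\ell^1$-distance $L$ of the nonnegative one. Adding $L$ to every coordinate gives a nonnegative integer vector of length $\le k$ with image $\gamma+L\sum_\alpha\alpha$.

Let $\cV$ be the span of the corresponding monomials, one for each $\gamma$. Their values are distinct, so $\dim\cV\ge j^N\vol\cP$. Both $\cV$ and $f\cV$ lie in $\F[y]_{\le(k+L)m}$, whose dimension is at most
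\[((k+L+1)m)^N/N!\le e^{1/10}(jm)^N/N!.\]
This proves the first claim. By \eqref{volume} and $2>e^{1/5}$, this dimension is less than $2\dim\cV$. So the map $(U,V)\mapsto Vf-U$ on $\cV^2$ has a nonzero element in its kernel, and that element has $V\ne0$.
\end{proof}

\subsection{Series expansions}

Choose a linear section $\iota:\Lambda\to\Z^\cA$, and put $\tau^\gamma:=h^{\iota(\gamma)}\in K^*$. Then $\nu(\tau^\gamma)=\gamma$ and $\tau^\gamma\tau^{\gamma'}=\tau^{\gamma+\gamma'}$. Let
\[\Gamma:=\{\nu(h^v):v\text{ has length}\le2k+L\}\cap\R_{>0}.\]
This finite set contains every positive difference of two elements of $\cA$, and it generates $\Lambda$ as a group.

Let $\cS$ be the ring of series $\sum_\gamma c_\gamma\tau^\gamma$ with $c_\gamma\in\F$, where $\gamma$ ranges over the monoid generated by $\Gamma$. This monoid has only finitely many elements below any real bound. So the series converge in $\widehat K$, and distinct series have distinct sums. We regard $\cS$ as a closed subring of $\widehat K$. Its units are the series with nonzero constant term.

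\begin{lemma}\label{expand}
Every nonzero $f\in\F[y]_{\le m}$ lies in $\tau^{\nu(f)}\cS$.
\end{lemma}

The proof writes each binomial relation as an equation whose remaining terms have higher value, as in the overweight deformations of \citet{teissier}.

\begin{proof}
The monomial $Z_i:=h^{\rho_i}$ has value 0. Let $\zeta_i\in\F^*$ be its residue. Write $\rho_i=\rho_i^+-\rho_i^-$ with nonnegative parts. Lemma \ref{count} gives
\[V\cdot\big(h^{\rho_i^+}-\zeta_ih^{\rho_i^-}\big)=U.\]
Divide by $h^{\rho_i^-}$ and by the term of $V$ of least value. This yields $(1+V')(Z_i-\zeta_i)=U'$, where each term of $V'$ has positive value. The terms of $U'$ have distinct values, so each has value at least $\nu(U')=\nu(Z_i-\zeta_i)>0$. Hence
\[Z_i=\zeta_i+\Psi_i,\qquad\Psi_i:=U'-V'Z_i+\zeta_iV',\]
and $\Psi_i$ is an $\F$-linear combination of monomials $h^v$ with values in $\Gamma$.

Each $h^v$ is $\tau^{\nu(h^v)}$ times a Laurent monomial in $Z_1,\dots,Z_s$. So $Z=(Z_i)$ is a fixed point of a map $X\mapsto\zeta+\Psi(X)$, where $\Psi$ consists of Laurent polynomials whose coefficients are combinations of the $\tau^\gamma$ with $\gamma\in\Gamma$. This map is a contraction on the tuples in $\widehat K^s$ with residue $\zeta$. Its iterates from $X=\zeta$ are tuples of units of $\cS$, and they converge to $Z$. So each $Z_i$ is a unit of $\cS$, and $h_\alpha\in\tau^\alpha\cS$ for all $\alpha\in\cA$.

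Finally, $f$ is a combination of those $h_\alpha$ with $\alpha\ge\nu(f)$, and for these $\alpha-\nu(f)\in\Gamma\cup\{0\}$.
\end{proof}

To return to one variable, we replace the real values by small integers.

\begin{lemma}\label{weights}
Let $W:=2((2k+L)m)^N=\Delta^{O(N^2)}$. There are at most $N$ homomorphisms $w_l:\Lambda\to\Z$, and reals $t_l>0$, such that $0\le w_l\le W$ on $\Gamma$ and $\gamma=\sum_lt_lw_l(\gamma)$ for all $\gamma\in\Lambda$.
\end{lemma}

\begin{proof}
The homomorphisms $\Lambda\to\R$ that are nonnegative on $\Gamma$ form a pointed polyhedral cone. It contains the inclusion $\Lambda\subseteq\R$. By Carath\'eodory's theorem, the inclusion is a positive combination of generators of at most $N$ extreme rays.

Each extreme ray is generated by a map $\gamma\mapsto\pm\det(\gamma_1,\dots,\gamma_{N-1},\gamma)$ with $\gamma_i\in\Gamma$, where the determinant is taken in a basis of $\Lambda$. This map has integer values. The determinant of $N$ elements of $\cA$ has absolute value at most $N!\vol\cP\le2m^N$. The bound $W$ follows by multilinearity.
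\end{proof}

\subsection{Proof of Theorem \ref{general}}

Let $\Delta=\delta^{2^{O(N)}}$ be the degree bound of Lemma \ref{independent}, taken to be at least $\delta$ and $N+1$. Put $B:=NW=\delta^{2^{O(N)}}$. This depends only on $N$ and $\delta$.

Discard any $f_i$ or $g_j$ that is zero. The field $\F((x))$ has infinite transcendence degree over $\F$. So we can add series of very high order to the coordinates of $a$, making them algebraically independent and keeping the hypotheses. Then $\nu(f):=\ord_xf(a)$ is a rational valuation with
\begin{equation}\label{open}
\nu(f_i)>B\sigma,\qquad\nu(g_j)>0,\qquad\text{where }\sigma:=\max(0,-\nu(y_1),\dots,-\nu(y_N)).
\end{equation}
These are open conditions on the values of the $f_i$, the $g_j$ and the coordinates. By Lemma \ref{independent}, we may replace $\nu$ by a valuation that satisfies both \eqref{open} and the assumptions of this section. Now $\nu(f_i)$ and $\nu(g_j)$ lie in $\Gamma$, while $\sigma$ and each $\nu(y_i)+\sigma$ lie in $\Gamma\cup\{0\}$.

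Take the $w_l$ of Lemma \ref{weights}, and put
\[w:=\sum_lw_l,\qquad w':=\sum_{l:\,w_l(\sigma)=0}w_l.\]
On $\Gamma$ we have $1\le w\le B$ and $w'\ge0$. Since $w'(\sigma)=0$, each $w'(\nu(y_i))$ is nonnegative. We also have $w'(\nu(f_i))>0$, since otherwise
\[\nu(f_i)=\sum_{l:\,w_l(\sigma)\ge1}t_lw_l(\nu(f_i))\le W\sum_lt_lw_l(\sigma)=W\sigma,\]
contrary to \eqref{open}.

Consider the ring of those series in $\bigcup_{\gamma\in\Lambda}\tau^\gamma\cS$ whose exponents all satisfy $w'\ge0$. By Lemma \ref{expand} it contains $\F[y]$. Delete the terms with $w'(\gamma)>0$, and replace each remaining $\tau^\gamma$ by $x^{w(\gamma)}$. Only finitely many terms contribute to each power of $x$, because $w\ge1$ on $\Gamma$. This defines an $\F$-algebra homomorphism to $\F((x))$.

Let $a'$ be the image of $(y_1,\dots,y_N)$. By Lemma \ref{expand}, every term of $f_i$ is deleted, so $f_i(a')=0$. By the same lemma,
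\[\ord_xg_j(a')\ge w(\nu(g_j))\ge1,\qquad\ord_xa'_i\ge w(\nu(y_i))\ge-B.\]
This proves the theorem. \qed

\section{Border rank}\label{border}

\subsection{Algorithm}

We first apply \textit{axis-reduction} \citep[Section 2]{yang}. In polynomial time, it replaces $T$ by a tensor $T'$ of shape $r_0\times\dots\times r_{D-1}$, where $r_d$ is the rank of the axis-$d$ unfolding of $T$. Each of $T$ and $T'$ is the image of the other under $\F$-linear maps on the axes. So $\brk_H(T)=\brk_H(T')$ for every $H$. The zero tensor is trivial, so assume $T\ne0$.

Suppose that $\brk(T)\le R$. Dividing one factor matrix of a border CPD by a power of $x$ gives matrices $A_d$ over $\F((x))$ with
\begin{equation}\label{approx}
\cpd{A_0,\dots,A_{D-1}}=T'+O(x).
\end{equation}
The minors of size $R+1$ of each unfolding vanish on the left side, and hence on $T'$. So $r_d\le\min(R,n_d)$, and the matrices $A_d$ have at most $N$ entries in total.

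Apply Theorem \ref{general} with $\delta=D$, with no $f_i$, and with the entries of $\cpd{A_0,\dots,A_{D-1}}-T'$ as the $g_j$. It gives a solution of \eqref{approx} with pole order $\le B$. Multiplying every factor matrix by $x^B$ gives a CPD of $x^{DB}T'$ modulo $x^{DB+1}$. Since $D\le N$, there is an absolute integer constant $c$ with $DB+1\le2^{2^{cN}}$.

Thus $\brk(T)\le R$ implies $\brk_H(T)\le R$ for $H:=2^{2^{cN}}$. The converse holds by definition. This proves the first part of Theorem \ref{main}, and the correctness of Algorithm \ref{alg}.

\begin{algorithm}
\caption{Deciding border rank $\le R$ over a finite field $\F$}\label{alg}
\begin{algorithmic}[1]
\Require $T\in\F^{n_0\times\dots\times n_{D-1}}$, $T\ne0$, $D\ge2$, $R\ge1$
\Ensure returns a border CPD of $T$ of rank $\le R$ if one exists for any threshold, and null otherwise
\Function{border\_search}{$T,R$}
\State $T',r_0,\dots,r_{D-1}\gets$ \Call{axis\_reduce}{$T$}
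\If{$\max_dr_d>R$}
\State \Return \textbf{null}
\EndIf
\State $H\gets2^{2^{cR\sum_dr_d}}$
\State $A\gets$ \Call{dfs}{$x^{H-1}T',R$} over $\F[x]/(x^H)$ \Comment{Algorithm 2 of \citet{yang}}
\If{$A=\textbf{null}$}
\State \Return \textbf{null}
\EndIf
\State \Return $A$, mapped back to the axes of $T$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}

After axis-reduction, a candidate CPD consists of at most $HN$ elements of $\F$. The search takes $|\F|^{HN}$ time, up to factors polynomial in $H$ and the input size; even plain enumeration achieves this. The total is $O^*\big(|\F|^{2^{2^{O(N)}}}\big)$, which completes the proof of Theorem \ref{main}.

The same bound applies to deciding $\brk_{H'}(T)\le R$ for a threshold $H'$ given in binary, since $H'$ can be replaced by $\min(H',H)$.

\subsection{Existential sentences}

\begin{proof}[Proof of Theorem \ref{theory}]
Guess truth values for the atomic formulas that make the sentence true, and introduce a variable for each subterm. Then rewrite the conditions as follows, with a new variable $u$ each time:
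\begin{itemize}
\item $t\ne0$ becomes $tu-1=0$;
\item $t\in\F[[x]]$ becomes $\ord_x(t-\lambda)>0$, for a guessed $\lambda\in\F$;
\item $t\notin\F[[x]]$ becomes $tu-1=0$ and $\ord_xu>0$.
\end{itemize}
This leaves a system $f_i=0$, $\ord_xg_j>0$ of degree $\le2$ in $O(n)$ variables. Let $B=2^{2^{O(n)}}$ be as in Theorem \ref{general}. Guess a tuple $a$ of Laurent polynomials with exponents in $[-B,B^2+B]$. Accept if $\ord_xf_i(a)>B^2$ and $\ord_xg_j(a)>0$ for all $i,j$.

If we accept, then $a$ satisfies the hypothesis of Theorem \ref{general}, so the system has an exact solution. Conversely, if the system has a solution, Theorem \ref{general} gives one with pole order $\le B$. Truncating it above the exponent $B^2+B$ changes each polynomial of degree $\le2$ by a series of order $>B^2$. So the truncation is accepted.
\end{proof}

\section{Conclusion and Next Steps}

Over every perfect field, border rank $\le R$ is witnessed at an exponent threshold that is doubly exponential in $DR^2$. Over a finite field, a single search at this threshold either finds a border CPD or proves that none exists at any threshold. The threshold is far too large for practical computation, and the search no longer runs in space polynomial in the size of $T$.

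We do not know whether the second exponential is necessary. It enters only in Lemma \ref{independent}, where each of the $N$ moves raises the degree to a constant power. Section \ref{series} costs just $\Delta^{O(N^2)}$. A singly exponential degree bound in that lemma would therefore give a singly exponential threshold, as over algebraically closed fields. It would also put the problem of Theorem \ref{theory} in NEXP.

Two restrictions remain. First, we use that $\F$ is perfect in Lemma \ref{step}, where Galois invariance alone would allow a purely inseparable extension of the residue field. Second, the coefficients must lie in $\F$, because our construction replaces the parameter $x$. So the method gives no bound for tensors with arbitrary entries in $\F[[x]]$.

\end{document}
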